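\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{A Short Proof of the Lower Bounds for\\ Testing Dependency of Unlabeled Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the impossibility results of Paslev and Huleihel for testing whether two databases, with $n$ rows and $d$ features each, are independent or are dependent under an unknown matching of their rows. Existing proofs control the second moment of the likelihood ratio through the cycles of a random permutation or, in the Gaussian case, through Hermite polynomials and integer partitions. We show that Pythagoras' theorem and the triangle inequality are enough. They bound the second moment by $1+\gamma+\dots+\gamma^n$, where $\gamma$ is the $\chi^2$-information of a matched pair of rows. This proves the weak detection lower bound for all $n$ and $d$ at once. One more step, the expansion of a permanent along a row, proves the strong detection lower bounds, in the stronger form later obtained by Jiao, Wu, and Xu.
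\end{abstract}

\section{Introduction}\label{sec:intro}

In record linkage and data de-anonymization, one often holds two tables whose rows carry no common identifier. A well-known instance is the linking of anonymized movie ratings to public user profiles \cite{NS08}. The task of \emph{recovering} the correspondence between the rows has been studied as the broken sample problem \cite{DFG71,BH05} and as database alignment \cite{CMK18,DCK19}.

The \emph{detection} problem asks only whether the two tables are related. For Gaussian databases with $d$ features and correlation $\rho$, detection with vanishing error is possible when $\rho^2d\to\infty$ \cite{KN22}, and no test asymptotically beats a random guess when $\rho^2d\to0$ \cite{EH23}. The main theorem of Paslev and Huleihel \cite[Theorem~1]{PH24} extends the latter result to general distributions. Its companion \cite[Theorem~2]{PH24} gives conditions under which the error cannot vanish. Both are statements about the second moment of the likelihood ratio, for which we know of three earlier arguments.
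\begin{enumerate}
\item In \cite{EH23,PH24}, the second moment is factored over the cycles of a random permutation, and each factor is evaluated, in general as the trace of an operator power. The short cycles are then handled by the Poisson approximation of \cite{AT92} and the long cycles by a separate estimate, regime by regime.
\item Bai and Hsing \cite{BH05}, and in greater generality Jiao, Wu, and Xu \cite{JWX25}, use the same factorization and spectral evaluation. They sum over cycle types by P\'olya's formula for the cycle index, and then estimate a coefficient of an infinite product (see \cite[Remark~1]{JWX25}). This is the simplest earlier proof for general distributions that we know.
\item For Gaussian databases, Elimelech and Huleihel \cite{EH24} avoid cycles. They compute all Hermite coefficients of the likelihood ratio, group the multi-indices into orbits, and sum over the orbits using the generating function of integer partitions.
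\end{enumerate}

In this paper, we show that the main theorem needs no cycles, no eigenfunction expansion, and no generating function. We write the likelihood ratio of a pair of rows as one plus a centered kernel, multiply out, and group the terms by the rows they involve. Distinct groups are orthogonal. There are $\binom nk^2$ groups involving $k$ rows of each database, and each has weight $\binom nk^{-1}$, so the binomial coefficients cancel in Pythagoras' theorem. The triangle inequality inside each group then leaves a geometric series. This is the whole argument (Lemma~\ref{lem:formula}), and eigenvalues appear only because the hypothesis of the theorem is phrased in terms of them. For the companion theorem, we replace the triangle inequality by a one-step recursion (Lemma~\ref{lem:ratio}). We do not revisit the upper bounds of \cite{PH24}, which are direct analyses of three specific tests.

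We next describe the work closest to our method. The grouping above is a Hoeffding decomposition \cite{Hoe48}, a standard tool for random permanents \cite{RW08}. Harchaoui, Liu, and Pal \cite[Section~4]{HLP20} used this same decomposition for averages over permutations in entropic optimal transport. They bounded its terms cycle by cycle using a spectral gap, and Lemma~\ref{lem:ratio} reaches an estimate of the same kind without cycles. Han and Niles-Weed \cite{HNW24} expanded a permanent around the all-ones matrix to bound the $\chi^2$-divergence of a permutation mixture by a geometric series. In their problem one side of the matching is deterministic, and the bound requires a new inequality for elementary symmetric polynomials. Here both sides are random, and orthogonality does that work. Thus neither the decomposition nor the detection thresholds are new. Our contribution is the observation that, after decomposing, the triangle inequality proves the first theorem and a row expansion proves the second. The proofs use no result from the papers above.

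\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, and $\mathbb{S}_n$ for the set of permutations of $[n]$. The image of $i$ under a map $\sigma$ is $\sigma_i$. Empty products equal one. For a function $U$ of the databases, $\norm{U}\triangleq(\E_{\calH_0}[U^2])^{1/2}$ is its $L^2$ norm under the null hypothesis defined below.

\section{Setup and Learning Problem}\label{sec:model}

\paragraph{Setup.} We use the model of \cite{PH24}. Let $P_{XY}$ be a distribution on $\calX\times\calX$ with marginals $P_X=P_Y$, and put $Q_{XY}\triangleq P_X\times P_Y$. We observe $\s{X}=(X_1,\dots,X_n)$ and $\s{Y}=(Y_1,\dots,Y_n)$, whose rows lie in $\calX^d$, and test
\begin{equation}
\begin{aligned}
&\calH_0:\ (X_1,Y_1),\dots,(X_n,Y_n)\stackrel{\mathrm{i.i.d.}}{\sim}Q_{XY}^{\otimes d},\\
&\calH_1:\ (X_1,Y_{\sigma_1}),\dots,(X_n,Y_{\sigma_n})\stackrel{\mathrm{i.i.d.}}{\sim}P_{XY}^{\otimes d},\quad\text{for an unknown }\sigma\in\mathbb{S}_n.
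\end{aligned}
\end{equation}
The corresponding laws of $(\s{X},\s{Y})$ are $\pr_{\calH_0}$ and $\pr_{\calH_1\vert\sigma}$.

\paragraph{Learning problem.} A test is a $\{0,1\}$-valued function $\phi$ of $(\s{X},\s{Y})$. Its risk and the minimax risk are
\begin{equation}
\s{R}(\phi)\triangleq\pr_{\calH_0}[\phi=1]+\max_{\sigma\in\mathbb{S}_n}\pr_{\calH_1\vert\sigma}[\phi=0],\qquad \s{R}^\star\triangleq\inf_\phi\s{R}(\phi).
\end{equation}
A constant test shows that $\s{R}^\star\le1$. All limits are taken along a sequence of triples $(P_{XY},d,n)$, any component of which may vary or stay fixed.

\begin{definition}
Along such a sequence, strong detection is possible if $\s{R}^\star\to0$, and weak detection is possible if $\limsup\s{R}^\star<1$.
\end{definition}

\section{Main Results}\label{sec:main}

As in \cite{PH24}, we assume that the density $\calL\triangleq\mathrm{d}P_{XY}/\mathrm{d}Q_{XY}$ exists, is symmetric, and is square-integrable under $Q_{XY}$. It is then the kernel of a self-adjoint Hilbert--Schmidt operator on $L^2(P_X)$, namely $(\calL f)(x)=\E_{P_{XY}}[f(Y)\,\vert\,X=x]$. A conditional expectation is a contraction and fixes the constants. We may therefore list the eigenvalues as $1=\lambda_0\ge|\lambda_1|\ge|\lambda_2|\ge\cdots$, where $\lambda_0$ belongs to the constant function. Define
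\begin{equation}\label{eq:gamma}
\gamma\triangleq\Big(\E_{Q_{XY}}\big[\calL(X,Y)^2\big]\Big)^d-1=\Big(1+\sum_{i\ge1}\lambda_i^2\Big)^d-1,
\end{equation}
which is the $\chi^2$-divergence of $P_{XY}^{\otimes d}$ from $Q_{XY}^{\otimes d}$. The first result is \cite[Theorem~1]{PH24}, with an explicit bound added.

\begin{theorem}[Weak detection lower bound]\label{th:weak}
For all $n$ and $d$, if $\gamma<1$, then
\begin{equation}\label{eq:weakBound}
\s{R}^\star\ge1-\frac12\sqrt{\frac{\gamma}{1-\gamma}}.
\end{equation}
In particular, $\s{R}^\star\to1$, and weak detection is impossible, along every sequence for which
\begin{equation}\label{eq:weakCond}
\sum_{i\ge1}\frac{\lambda_i^2}{1-\lambda_i^2}=o(d^{-1}).
\end{equation}
\end{theorem}

The three cases listed in the next result are those of \cite[Theorem~2]{PH24}. The sufficiency of the single weaker condition \eqref{eq:strongCond} is also a consequence of \cite[Corollary~1]{JWX25}.

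\begin{theorem}[Strong detection lower bounds]\label{th:strong}
For all $n$ and $d$, if $\lambda_1^2<1$, then
\begin{equation}\label{eq:strongBound}
\s{R}^\star\ge\left[2+\exp\left(\frac{\gamma}{1-\lambda_1^2}\right)\right]^{-1}.
\end{equation}
In particular, $\liminf\s{R}^\star>0$, and strong detection is impossible, along every sequence for which
\begin{equation}\label{eq:strongCond}
\sum_{i\ge1}\frac{\lambda_i^2}{1-\lambda_i^2}=O(d^{-1}).
\end{equation}
This includes each of the following cases:
\begin{enumerate}
\item $d$ and the eigenvalues are fixed, $n\to\infty$, and $d<-\log\lambda_1^2\big/\log\sum_{i\ge0}\lambda_i^2$.
\item $n,d\to\infty$, and the sum in \eqref{eq:strongCond} is less than $(1-\varepsilon)d^{-1}$ for a fixed $\varepsilon>0$.
\item $n$ is fixed, $d\to\infty$, and \eqref{eq:strongCond} holds.
\end{enumerate}
\end{theorem}

\begin{rmk}
In \cite{PH24} the eigenvalues are ordered by signed value. This matters only in case~1, and there our proof needs only that $|\lambda_i|<1$ for all $i\ge1$. Under the signed ordering, the condition of case~1 guarantees this unless $-1$ is an eigenvalue. That exception has to be excluded, since the conclusion then fails. Indeed, fix $P_{XY}$ and let $\calL f=-f$ with $f\ne0$. Then $\E_{P_{XY}}[(f(X)+f(Y))^2]=0$, so the statistic $\sum_{i}[f(X_{i1})+f(Y_{i1})]$, computed from the first feature, vanishes almost surely under $\calH_1$. By the central limit theorem, it vanishes with probability $o(1)$ under $\calH_0$.
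\end{rmk}

We illustrate the bounds on the two standard models.

\begin{example}[Gaussian databases]
For standard normal features with correlation $\rho\in(-1,1)$, Mehler's formula gives $\lambda_i=\rho^i$, and so $\gamma=(1-\rho^2)^{-d}-1$. By \eqref{eq:weakBound}, weak detection is impossible if $d\rho^2\to0$. By \eqref{eq:strongBound}, strong detection is impossible if $d\rho^2/(1-\rho^2)=O(1)$. These are the thresholds found in \cite{EH23} and \cite{JWX25}, respectively.
\end{example}

\begin{example}[Bernoulli databases]
For Bernoulli features with correlation $\rho$, we have $\calL(x,y)=1+\rho\,u(x)u(y)$, where $u$ is the standardized feature. The eigenvalues are $1$ and $\rho$, so $\gamma=(1+\rho^2)^d-1$, and the same two conditions on $(\rho,d)$ rule out weak and strong detection.
\end{example}

\section{Proofs of Lower Bounds}\label{sec:proofs}

We begin with the usual reduction to a second moment. For rows $x,y\in\calX^d$, define the centered kernel $\s{K}(x,y)\triangleq\prod_{\ell=1}^d\calL(x_\ell,y_\ell)-1$. By \eqref{eq:gamma}, $\norm{\s{K}(X_1,Y_1)}^2=\gamma$. Since $P_{XY}$ and $Q_{XY}$ have the same marginals,
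\begin{equation}\label{eq:centered}
\E_{\calH_0}[\s{K}(x,Y_1)]=\E_{\calH_0}[\s{K}(X_1,y)]=0\qquad\text{for almost all }x,y.
\end{equation}
Let $\sigma$ be uniform on $\mathbb{S}_n$. The density of the mixture $\E_\sigma\pr_{\calH_1\vert\sigma}$ with respect to $\pr_{\calH_0}$ is
\begin{equation}\label{eq:LR}
\s{L}_n=\E_\sigma\prod_{i=1}^n\big(1+\s{K}(X_i,Y_{\sigma_i})\big).
\end{equation}
A maximum is at least an average, so every test satisfies $1-\s{R}(\phi)\le\E_{\calH_0}[(\s{L}_n-1)\phi]$. The right-hand side equals $\E_{\calH_0}[(\s{L}_n-1)(\phi-\frac12)]\le\frac12\norm{\s{L}_n-1}$. It is also at most $\E_{\calH_0}[\s{L}_n\phi]\le\norm{\s{L}_n}\sqrt{\s{R}(\phi)}$, which gives $1-2\s{R}(\phi)\le\norm{\s{L}_n}^2\s{R}(\phi)$. Therefore,
\begin{equation}\label{eq:risk}
\s{R}^\star\ge1-\frac12\sqrt{\norm{\s{L}_n}^2-1}\qquad\text{and}\qquad\s{R}^\star\ge\frac{1}{2+\norm{\s{L}_n}^2}.
\end{equation}
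From now on we work under $\calH_0$, where all $2n$ rows are independent.

\subsection{A formula for the second moment}

For $S,T\subseteq[n]$ with $|S|=|T|=k$, let
\begin{equation}\label{eq:A}
\s{A}_{S,T}\triangleq\frac1{k!}\sum_{\substack{\pi:S\to T\\ \text{bijection}}}\ \prod_{i\in S}\s{K}(X_i,Y_{\pi_i}),\qquad a_k\triangleq\norm{\s{A}_{S,T}}^2.
\end{equation}
The norm depends only on $k$, because the rows are identically distributed, and $a_0=1$.

\begin{lemma}\label{lem:formula}
We have $\norm{\s{L}_n}^2=\sum_{k=0}^na_k\le\sum_{k=0}^n\gamma^k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Each product in \eqref{eq:A} has $k$ independent factors, and so has norm $\gamma^{k/2}$. By the triangle inequality, $a_k\le\gamma^k$.

Now multiply out \eqref{eq:LR}. For a fixed set $S$ of size $k$, the image $T=\sigma(S)$ is uniform among the sets of size $k$, and given $T$, the restriction of $\sigma$ to $S$ is a uniform bijection onto $T$. Hence
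\begin{equation}\label{eq:expansion}
\s{L}_n=\sum_{S\subseteq[n]}\E_\sigma\prod_{i\in S}\s{K}(X_i,Y_{\sigma_i})=\sum_{k=0}^n\binom nk^{-1}\sum_{|S|=|T|=k}\s{A}_{S,T}.
\end{equation}
If $(S,T)\ne(S',T')$, then some row of $\s{X}$ or $\s{Y}$ occurs in only one of $\s{A}_{S,T}$ and $\s{A}_{S',T'}$, and there it occurs in exactly one factor of each product. Integrating over this row first, we get $\E_{\calH_0}[\s{A}_{S,T}\s{A}_{S',T'}]=0$ from \eqref{eq:centered}. The last sum in \eqref{eq:expansion} has $\binom nk^2$ terms, so Pythagoras' theorem gives $\norm{\s{L}_n}^2=\sum_{k=0}^na_k$.
\end{proof}

\subsection{An auxiliary lemma}

This subsection is needed only for Theorem~\ref{th:strong}. For $f\in L^2(P_X^{\otimes d})$, let $(\s{K}f)(x)\triangleq\E_{\calH_0}[\s{K}(x,Y_1)f(Y_1)]$. The $d$-fold products of eigenfunctions of $\calL$ form an orthonormal basis of this space. The operator $\s{K}$ sends the constant product to zero, and multiplies each of the others by a product of eigenvalues of modulus at most $|\lambda_1|$. Thus,
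\begin{equation}\label{eq:op}
\norm{(\s{K}f)(X_1)}^2\le\lambda_1^2\norm{f(Y_1)}^2.
\end{equation}

\begin{lemma}\label{lem:ratio}
For $1\le k\le n$, we have $k\,a_k\le\big(\gamma+(k-1)\lambda_1^2\big)\,a_{k-1}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Sorting the bijections by the image of $k$, we get
\begin{equation}\label{eq:row}
k\,\s{A}_{[k],[k]}=\sum_{j=1}^kU_j,\qquad U_j\triangleq\s{K}(X_k,Y_j)\,\s{A}_{[k-1],[k]\setminus\{j\}}.
\end{equation}
The two factors of $U_j$ are independent, so $\norm{U_j}^2=\gamma a_{k-1}$. For $k\ge2$, all the cross terms equal $\E_{\calH_0}[U_1U_2]$ by symmetry. Put $W\triangleq(X_1,\dots,X_{k-1},Y_3,\dots,Y_k)$, and write $\s{A}_{[k-1],[k]\setminus\{2\}}=f_W(Y_1)$. Then $\s{A}_{[k-1],[k]\setminus\{1\}}=f_W(Y_2)$ with the same function $f_W$, and so
\begin{equation}
U_1U_2=\big[\s{K}(X_k,Y_1)f_W(Y_1)\big]\cdot\big[\s{K}(X_k,Y_2)f_W(Y_2)\big].
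\end{equation}
Given $(W,X_k)$, the two brackets are independent, and each has mean $(\s{K}f_W)(X_k)$. Applying \eqref{eq:op} conditionally on $W$,
\begin{equation}
\E_{\calH_0}[U_1U_2]=\norm{(\s{K}f_W)(X_k)}^2\le\lambda_1^2\norm{f_W(Y_1)}^2=\lambda_1^2a_{k-1}.
\end{equation}
Taking squared norms in \eqref{eq:row} now gives $k^2a_k\le k\gamma a_{k-1}+k(k-1)\lambda_1^2a_{k-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:weak}}

If $\gamma<1$, Lemma~\ref{lem:formula} gives $\norm{\s{L}_n}^2-1\le\gamma/(1-\gamma)$, and \eqref{eq:weakBound} follows from \eqref{eq:risk}. Let $\Lambda\triangleq d\sum_{i\ge1}\lambda_i^2/(1-\lambda_i^2)$. By \eqref{eq:gamma}, $\gamma\le e^\Lambda-1$. Condition \eqref{eq:weakCond} says that $\Lambda\to0$, so $\gamma\to0$ and $\s{R}^\star\to1$. \qed

\subsection{Proof of Theorem~\ref{th:strong}}

Let $r\triangleq\lambda_1^2<1$. If $r=0$, then $\gamma=0$ and $\s{L}_n=1$. Otherwise, Lemmas~\ref{lem:formula} and~\ref{lem:ratio} and the binomial series give
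\begin{equation}\label{eq:binomial}
\norm{\s{L}_n}^2\le\sum_{k\ge0}\frac{\gamma(\gamma+r)\cdots(\gamma+(k-1)r)}{k!}=(1-r)^{-\gamma/r}\le\exp\left(\frac{\gamma}{1-r}\right),
\end{equation}
where the last step uses $-\log(1-r)\le r/(1-r)$. In both cases \eqref{eq:strongBound} follows from \eqref{eq:risk}.

Condition \eqref{eq:strongCond} says that $\Lambda=O(1)$. Since $\gamma\le e^\Lambda-1$ and $(1-r)^{-1}\le1+\Lambda$, it implies $\liminf\s{R}^\star>0$. Cases~2 and~3 satisfy \eqref{eq:strongCond} by assumption. In case~1 we have $\lambda_1^2<1$, since otherwise the assumed inequality would read $d<0$. Hence $\Lambda\le d(1-\lambda_1^2)^{-1}\sum_{i\ge1}\lambda_i^2$, which is a finite constant, and \eqref{eq:strongCond} holds again. \qed

\section{Conclusions and Outlook}

We derived both lower bounds of \cite{PH24} from one orthogonal decomposition, with no case analysis in $n$ and $d$. The argument only bounds the second moment, whereas \cite{BH05,JWX25} also find its exact limit. Because it uses so little, it adapts easily to other settings. We close with three such extensions and one question.
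\begin{enumerate}
\item The symmetry of $\calL$, the equality of the marginals, and the independence of the features were used only to express $\gamma$ and the constant in \eqref{eq:op} through eigenvalues. Both lemmas therefore hold for any joint law of a pair of rows with finite $\chi^2$-information $\gamma$, once $\lambda_1^2$ is replaced by the squared operator norm $r$ of $\s{K}$, which is the squared maximal correlation.
\item Suppose that $\s{X}$ has only $m=\alpha n\le n$ rows, and that $\sigma:[m]\to[n]$ is an injection. Then \eqref{eq:expansion} holds with $S\subseteq[m]$, so the second moment equals $\sum_{k\le m}\binom mk\binom nk^{-1}a_k\le\sum_{k\le m}\alpha^ka_k$. As in \eqref{eq:binomial}, this is at most $\exp(\alpha\gamma/(1-\alpha r))$ when $\alpha r<1$. This recovers the impossibility conditions of \cite[Corollary~1]{JWX25} for unequal sizes, where the proof involves the $2$-core of a random bipartite multigraph.
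\item Suppose that each row has its own law, and that each pair $(X_i,Y_j)$, when matched, has its own joint law with these marginals and with $\chi^2$-information at most $\gamma$. Define $\s{A}_{S,T}$ using the corresponding kernels. These variables are still orthogonal and satisfy $\norm{\s{A}_{S,T}}^2\le\gamma^{|S|}$, so \eqref{eq:weakBound} holds unchanged, although there need not be a common eigenbasis.
\item For unlabeled random graphs, the sharp lower bounds of \cite{WXY23} rely on a conditional second moment, and conditioning destroys the orthogonality used here. It would be interesting to find a comparably short argument in that setting.
\end{enumerate}

\end{document}
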